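\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ub}{\mathbf{u}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\St}{\tilde{\mathcal{S}}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
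\DeclareMathOperator{\Hess}{Hess}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Path-Length Regret Bound\\
for Linearly Constrained Online LQG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online linear quadratic Gaussian (LQG) control, each feedback gain is
chosen before the cost of the round is known. For gains subject to linear
constraints, Chang and Shahrampour bounded the regret of the online Newton on
manifold (ONM) algorithm by the path-length of a sequence of local minimizers.
We give a shorter proof of their theorem. A telescoping identity compares the
algorithm directly with the benchmark, so it suffices to show that the state
covariance and the cost-to-go stay bounded. Both bounds follow by induction
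from one matrix inequality. Sequential strong stability, mixing estimates and
the three-term decomposition of regret are not needed. The resulting bound is
explicit and two-sided, and its only additive term is proportional to the
initialization error.
\end{abstract}

\section{Introduction}
The linear quadratic regulator (LQR) is a basic model of feedback design. When
its cost matrices are given, a Riccati equation yields the best controller. In
the \emph{online} problem the matrices arrive one round at a time, and a
controller is judged by its \emph{regret}, the amount by which its total cost
exceeds that of a benchmark. Applications may also prescribe a linear
structure for the gain, such as a sparsity pattern. The feasible set can then
be disconnected, and local minimizers become the natural benchmark.

\citet{chang2024} treated this problem with the online Newton on manifold
(ONM) algorithm, which takes one step of the method of \citet{talebi2024} per
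round. Their main theorem states that if ONM starts near a local minimizer and
the minimizers move slowly, then regret is at most of the order of their
path-length. The proof begins with a contraction estimate for the Newton step.
It then splits regret into three sums by inserting steady-state costs. One sum
is handled by a recursion for squared distances. The other two require
sequential strong stability, two lemmas of \citet{cohen2018}, a mixing
estimate, and a bound on the path-length of the algorithm itself. We are not
aware of any other proof.

In this work, we show that there is no need to prove that either system
approaches its steady state. Regret equals a sum in which the $t$-th term
contains the difference of the two gains at time $t$ as a factor, so the other
factors only have to be bounded. Our contributions are the following.
\begin{itemize}
\item We show that the cumulative cost is Lipschitz in a slowly varying gain
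sequence (Lemma~\ref{L:cost}). The proof consists of one matrix inequality,
two inductions and a telescoping sum. It replaces the three-term decomposition
and all of the stability theory above.
\item We combine this with the Newton contraction (Lemma~\ref{L:newton}) to
obtain the theorem of \citet{chang2024} with its original initialization
radius and drift condition (Theorem~\ref{T:main}). The contraction argument
is theirs in substance, and we prove it in a condensed form. Only one scalar
recursion is summed in the whole analysis.
\item The conclusion is slightly stronger. The contraction factor may be any
$\alpha<1$ instead of $\alpha<1/\sqrt2$, the absolute value of regret is
controlled, and the initial state causes no additive transient.
\end{itemize}

\section{Related Literature}
\noindent{\bf I) Linear Quadratic Regulator:}
The metric, the Newton update and the step-size rule used below are due to
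\citet{talebi2024}, who analyzed the offline constrained problem. Comparing
two policies through the value function of one of them is the performance
difference idea of \citet{kakade2002}, which \citet{fazel2018} applied to LQR.
Using frozen-time Lyapunov equations for a slowly varying system goes back at
least to \citet{desoer1970}.

\medskip\noindent{\bf II) Online Optimization:}
Path-length bounds on dynamic regret appear in \citet{zinkevich2003}. Deriving
them by summing a one-step contraction is standard; see \citet{mokhtari2016}
for gradient steps and \citet{lesage2021} for Newton steps.

\medskip\noindent{\bf III) Online Control:}
\citet{cohen2018} introduced sequential strong stability to show that state
covariances follow their steady-state values, and they verified it using the
steady-state covariance. Our inequality~\eqref{eq:key} uses the same matrix as
a certificate, but only to obtain boundedness. \citet{lin2023} studied slowly
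varying policies in nonlinear systems through contractive perturbations. The
closest precedent for our identity~\eqref{eq:identity} is the regret formula
of \citet{zhang2021}, whose benchmark is the optimal policy in hindsight. Our
benchmark is not optimal over the horizon, so a first-order term remains.

\section{Problem Formulation}
This section recalls the setting of \citet{chang2024}.
Section~\ref{S:lqg} defines the control problem and regret, and
Section~\ref{S:geometry} describes the geometry of the controllers.

\subsection{Notation}
\begin{center}
\begin{tabular}{|c||l|}
\hline
$\norm{\cdot}$, $\norm{\cdot}_F$ & Spectral and Frobenius norms\\ \hline
$\langle\cdot,\cdot\rangle_g$, $\norm{\cdot}_g$ & Riemannian inner product and
norm at the relevant base point\\ \hline
$\rho(\cdot)$, $\underline{\lambda}(\cdot)$ & Spectral radius and smallest
eigenvalue\\ \hline
$\preceq$ & Positive semidefinite order\\ \hline
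$\mathbb{L}(\Fb,\Zb)$ & The matrix $\Xb$ with $\Xb=\Fb\Xb\Fb^\top+\Zb$, for
$\rho(\Fb)<1$\\ \hline
$\Pc^{\xi}_{\tau}$ & Parallel transport along a curve $\xi$ from $\xi(0)$ to
$\xi(\tau)$\\ \hline
\end{tabular}
\end{center}

\subsection{Linearly Constrained Online LQG Control}\label{S:lqg}
The state $\xb_t\in\mathbb{R}^n$ and the input $\ub_t\in\mathbb{R}^m$ obey
\[
\xb_{t+1}=\Ab\xb_t+\Bb\ub_t+\wb_t,
\]
with $(\Ab,\Bb)$ known. The noises are i.i.d.\ $\mathcal{N}(0,\Wb)$, where
$\Wb\succeq\sigma^2\Ib$ and $\sigma>0$. They are independent of $\xb_1$, whose
second moment $\Xb_1$ is finite. The cost matrices $\Qb_t,\Rb_t\succ0$ form a
fixed sequence with $\Tr\Qb_t,\Tr\Rb_t\le C$, and the $t$-th pair is disclosed
after $\ub_t$ is chosen.

Let $\Sc=\{\Kb:\rho(\Ab+\Bb\Kb)<1\}$. The feasible gains form
$\St=\Sc\cap\mathcal{K}$, where $\mathcal{K}$ is an affine subspace of
$\mathbb{R}^{m\times n}$. Under $\ub_t=\Kb_t\xb_t$ with deterministic gains,
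the matrices $\Xb_t=\mathbb{E}[\xb_t\xb_t^\top]$ and the expected total cost
satisfy
\begin{equation}\label{eq:cost}
\Xb_{t+1}=(\Ab+\Bb\Kb_t)\Xb_t(\Ab+\Bb\Kb_t)^\top+\Wb,\qquad
J_T(\{\Kb_t\})=\sum_{t=1}^T\Tr\big((\Qb_t+\Kb_t^\top\Rb_t\Kb_t)\Xb_t\big).
\end{equation}

\noindent{\bf Regret Definition:}
A gain $\Kb\in\St$ has steady-state covariance and steady-state cost
\[
\Sig(\Kb)=\mathbb{L}(\Ab+\Bb\Kb,\Wb),\qquad
h_t(\Kb)=\Tr\big((\Qb_t+\Kb^\top\Rb_t\Kb)\Sig(\Kb)\big).
\]
The benchmark plays a local minimizer $\Kb_t^*$ of $h_t$ on $\St$ in round
$t$. The regret of an algorithm that plays $\{\Kb_t\}$ is
$\mathrm{Regret}_T=J_T(\{\Kb_t\})-J_T(\{\Kb_t^*\})$.

\subsection{Policy Optimization over Manifolds}\label{S:geometry}
\noindent{\bf Riemannian Metric:}
A tangent vector $\Gb$ at $\Kb$ has squared length
$\norm{\Gb}_g^2=\Tr(\Gb\Sig(\Kb)\Gb^\top)$. Gradients, Hessians, parallel
transport and the distance $\dist$ refer to this metric on $\St$ and its
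Levi-Civita connection. Since $\Sig(\Kb)\succeq\Wb\succeq\sigma^2\Ib$, the
length of a curve is at least $\sigma$ times its Frobenius length. Hence
\begin{equation}\label{eq:metric}
\sigma\norm{\Kb-\Kb'}_F\le\dist(\Kb,\Kb').
\end{equation}

\noindent{\bf Stability Certificate:}
Fix a smooth map $\Kb\mapsto\mathcal{Q}_{\Kb}\succ0$ on $\Sc$. For
$\Kb\in\Sc$ and a direction $\Gb$, put
\[
s_{\Kb}(\Gb)=\frac{\underline{\lambda}(\mathcal{Q}_{\Kb})}
{2\norm{\mathbb{L}((\Ab+\Bb\Kb)^\top,\mathcal{Q}_{\Kb})}\,\norm{\Bb\Gb}}
\in(0,\infty].
\]
Then $\Kb+\tau\Gb\in\Sc$ for $0\le\tau\le s_{\Kb}(\Gb)$
\citep[Lemma~IV.1]{talebi2024}. This fact serves only to keep the steps of the
algorithm inside $\St$.

\section{Algorithm: Online Newton on Manifold}
ONM starts from $\Kb_1\in\St$. In round $t$ it plays $\ub_t=\Kb_t\xb_t$, learns
$(\Qb_t,\Rb_t)$, and computes a tangent direction $\Gb_t$ and the next gain
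from
\begin{equation}\label{eq:onm}
\Hess h_t(\Kb_t)[\Gb_t]=-\grad h_t(\Kb_t),\qquad
\eta_t=\min\{1,s_{\Kb_t}(\Gb_t)\},\qquad
\Kb_{t+1}=\Kb_t+\eta_t\Gb_t.
\end{equation}
The gains do not depend on the noise, so \eqref{eq:cost} applies to them.

\section{Theoretical Results}
We work under the hypotheses of \citet{chang2024}. Their constants $L_s$,
$L_H$ and $c$ are recalled in Appendix~\ref{S:constants}.

\begin{assumption}\label{A:min}
Each $\Kb_t^*$ is a nondegenerate local minimizer of $h_t$ on $\St$.
\end{assumption}

\begin{assumption}\label{A:hess}
There are $\mu_g,L_g>0$ and compact neighborhoods $\Uc_t\subset\St$ of
$\Kb_t^*$ such that the eigenvalues of $\Hess h_t$ lie in $[\mu_g,L_g]$
throughout $\Uc_t$. The Hessians are $L_H$-Lipschitz in the sense
of~\eqref{eq:LH}.
\end{assumption}

\begin{assumption}\label{A:trace}
There is $\nu>0$ with $\Tr(\Sig(\Kb)+\Kb\Sig(\Kb)\Kb^\top)\le\nu$ on
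$\Uc:=\bigcup_t\Uc_t$.
\end{assumption}

\noindent{\bf Locality Convention:}
As in the original analysis, the neighborhoods are understood to cover the
region where these bounds are applied: $\Uc_t$ contains minimizing geodesics
from $\Kb_t^*$ to $\Kb_t$ and to $\Kb_{t+1}$. \citet{chang2024} use this
without listing it separately. They take $\Kb_t\in\Uc_t$, apply the bound
$L_g$ between $\Kb_t$ and $\Kb_t^*$, and integrate the bound $\mu_g$ along the
geodesic from $\Kb_{t+1}$ to $\Kb_t^*$. Remark~\ref{R:local} gives a
sufficient condition that does not involve the iterates.

\begin{theorem}\label{T:main}
Let Assumptions~\ref{A:min}--\ref{A:trace} hold, with the convention above.
Fix $\alpha\in(0,1)$ and set
\[
\vartheta=\min\left\{\frac{\sigma^4}{L_s\nu(1+\alpha)},\;
\frac{c}{L_g/\mu_g-\alpha/2},\;
\frac{\alpha\mu_g^3}{L_HL_g^2}\right\}.
\]
Suppose that
\begin{enumerate}
\item $\Kb_1\in\Uc_1$ and $\dist(\Kb_1,\Kb_1^*)\le\vartheta$;
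\item $\dist(\Kb_{t+1}^*,\Kb_t^*)\le(1-\alpha)\vartheta$ for every $t$.
\end{enumerate}
Then, for every $T$,
\[
|\mathrm{Regret}_T(\mathrm{ONM})|\le\frac{\Gamma}{1-\alpha}
\left(\dist(\Kb_1,\Kb_1^*)+\sum_{t=2}^T\dist(\Kb_t^*,\Kb_{t-1}^*)\right),
\]
where $\Gamma$ depends only on $C$, $\nu$, $\sigma$, $\norm{[\Ab\;\Bb]}$ and
$\norm{\Xb_1}$.
\end{theorem}

For $\alpha<1/\sqrt2$ this gives the main theorem of \citet{chang2024}. Their
further requirement $\dist(\Kb_{t+1}^*,\Kb_t^*)\le\sigma^4/(L_s\nu)$ already
follows from condition~2.

\begin{remark}
The initialization term also occurs in the original proof, where it is
absorbed in the $O(\cdot)$ notation. It cannot be dropped. In the
unconstrained scalar problem with $\Ab=0$ and $\Bb=\Qb_t=\Rb_t=1$, the
minimizers $\Kb_t^*=0$ have zero path-length, while regret is at least
$\Kb_1^2\Xb_1$.
\end{remark}

\section{Conclusion}
We derived the regret bound for ONM from two facts: a Newton step contracts
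toward the current minimizer, and the cumulative cost is Lipschitz in a slowly
varying gain sequence. The second fact involves neither the algorithm nor the
optimality of the benchmark. It therefore yields a path-length bound for any
deterministic update that has the same contraction property and keeps its
iterates in $\Uc$.

\appendix
\section*{Appendix}
Appendix~\ref{S:constants} lists the constants. Appendix~\ref{S:proof} deduces
Theorem~\ref{T:main} from two lemmas, which are proved in
Appendix~\ref{S:lemmas}.

\section{Constant Terms}\label{S:constants}
The constants in $\vartheta$ are defined by the following properties.
\begin{enumerate}
\item For $\Kb,\Kb'\in\Uc$,
\begin{equation}\label{eq:Ls}
\norm{\Sig(\Kb)-\Sig(\Kb')}\le L_s\dist(\Kb,\Kb').
\end{equation}
\item For $\Kb\in\Uc$, $\Gb\in T_{\Kb}\St$, $r(\tau)=\Kb+\tau\Gb$ and
$0\le\tau\le s_{\Kb}(\Gb)$,
\begin{equation}\label{eq:LH}
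\big\lVert\Hess h_t(r(\tau))[\Gb]-\Pc^r_\tau\Hess h_t(\Kb)[\Gb]\big\rVert_g
\le L_H\tau\norm{\Gb}_g^2,
\end{equation}
where the norm on the right is taken at $\Kb$.
\item The constant $c>0$ satisfies $s_{\Kb_t}(\Gb_t)\norm{\Gb_t}_g\ge c$
whenever $\Gb_t\ne0$, with the norm taken at $\Kb_t$.
\end{enumerate}
We also write $\kappa=\sqrt{\nu}/\sigma$. Since
$\Sig(\Kb)\succeq\Wb\succeq\sigma^2\Ib$, Assumption~\ref{A:trace} gives, for
$\Kb\in\Uc$,
\begin{equation}\label{eq:basic}
\Sig(\Kb)\preceq\nu\Ib,\qquad n+\norm{\Kb}_F^2\le\kappa^2,\qquad
h_t(\Kb)\le C\nu.
\end{equation}

\section{Proof of Theorem~\ref{T:main}}\label{S:proof}
Put $d_t=\dist(\Kb_t,\Kb_t^*)$ and $\delta_t=\dist(\Kb_t^*,\Kb_{t+1}^*)$. If
$d_t\le\vartheta$, then Lemma~\ref{L:newton} and the triangle inequality give
\[
d_{t+1}\le\alpha d_t+\delta_t\le\vartheta,\qquad
\dist(\Kb_t,\Kb_{t+1})\le(1+\alpha)\vartheta.
\]
By induction these inequalities hold for all $t$. Summing the first one yields
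\begin{equation}\label{eq:tracking}
(1-\alpha)\sum_{t=1}^Td_t\le d_1+\sum_{t=1}^{T-1}\delta_t.
\end{equation}

We may assume $\kappa>1$, since otherwise \eqref{eq:basic} forces $\Uc=\{0\}$
and regret is zero. Both gain sequences lie in $\Uc$ and move by at most
$(1+\alpha)\vartheta$ per round. By \eqref{eq:Ls}, their steady-state
covariances move by at most $\varepsilon:=\sigma^4/\nu<\sigma^2$ per round.
Lemma~\ref{L:cost} and \eqref{eq:metric} now give
$|\mathrm{Regret}_T|\le(M/\sigma)\sum_{t=1}^Td_t$. Together with
\eqref{eq:tracking}, this proves the theorem with $\Gamma=M/\sigma$.\qed

\section{Supplementary Lemmas}\label{S:lemmas}

\begin{lemma}\label{L:cost}
Let Assumption~\ref{A:trace} hold, and let $\{\Kb_t\}$ and $\{\Kb_t^*\}$ be
any two deterministic sequences in $\Uc$. Suppose that along each of them
consecutive steady-state covariances differ by at most $\varepsilon<\sigma^2$
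in spectral norm. Then
\[
|J_T(\{\Kb_t\})-J_T(\{\Kb_t^*\})|\le M\sum_{t=1}^T\norm{\Kb_t-\Kb_t^*}_F,
\]
where
\[
\gamma=\frac{\sigma^2-\varepsilon}{\nu},\qquad
\beta=\max\Big\{\frac1\gamma,\frac{\norm{\Xb_1}}{\sigma^2}\Big\},\qquad
M=2\kappa\beta\nu C\Big(1+\frac{\kappa^2}{\gamma}\norm{[\Ab\;\Bb]}^2\Big).
\]
\end{lemma}

\begin{proof}
Write $\Fb_t=\Ab+\Bb\Kb_t$ and $\Sig_t=\Sig(\Kb_t)$, and use stars for the
second sequence. By \eqref{eq:basic}, we have $0<\gamma\le1$ and
\begin{equation}\label{eq:key}
\Fb_t\Sig_t\Fb_t^\top=\Sig_t-\Wb
\preceq\Sig_{t+1}-(\sigma^2-\varepsilon)\Ib
\preceq(1-\gamma)\Sig_{t+1}.
\end{equation}
The same holds with stars.

\medskip\noindent{\bf State Covariance:}
We have $\Xb_1\preceq\beta\Sig_1$. If $\Xb_t\preceq\beta\Sig_t$, then
\eqref{eq:key} and $\Wb\preceq\Sig_{t+1}$ give
\[
\Xb_{t+1}=\Fb_t\Xb_t\Fb_t^\top+\Wb
\preceq\big(\beta(1-\gamma)+1\big)\Sig_{t+1}\preceq\beta\Sig_{t+1}.
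\]
Hence $\norm{\Xb_t}\le\beta\nu$ for all $t$.

\medskip\noindent{\bf Cost-to-Go:}
Define $\Pb_{T+1}=0$ and
$\Pb_t=\Qb_t+\Kb_t^{*\top}\Rb_t\Kb_t^*+\Fb_t^{*\top}\Pb_{t+1}\Fb_t^*\succeq0$.
By \eqref{eq:basic} and \eqref{eq:key},
\[
\Tr(\Pb_t\Sig_t^*)
=h_t(\Kb_t^*)+\Tr(\Pb_{t+1}\Fb_t^*\Sig_t^*\Fb_t^{*\top})
\le C\nu+(1-\gamma)\Tr(\Pb_{t+1}\Sig_{t+1}^*),
\]
where the last term is zero for $t=T$. Backward induction gives
$\Tr(\Pb_t\Sig_t^*)\le C\nu/\gamma$. Since $\Sig_t^*\succeq\sigma^2\Ib$, we get
$\norm{\Pb_t}\le C\kappa^2/\gamma$.

\medskip\noindent{\bf Telescoping:}
Put
\[
\Eb_t=\begin{bmatrix}\Ib\\ \Kb_t\end{bmatrix},\qquad
\Hb_t=\begin{bmatrix}\Qb_t&0\\0&\Rb_t\end{bmatrix}
+[\Ab\;\Bb]^\top\Pb_{t+1}[\Ab\;\Bb],
\]
so that $\Pb_t=\Eb_t^{*\top}\Hb_t\Eb_t^*$. By \eqref{eq:cost}, the first
sequence pays $\Tr(\Eb_t^\top\Hb_t\Eb_t\Xb_t)-\Tr(\Pb_{t+1}(\Xb_{t+1}-\Wb))$
in round $t$. Summing over $t$ and shifting the index in
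$\Tr(\Pb_{t+1}\Xb_{t+1})$ gives
\[
J_T(\{\Kb_t\})=\Tr(\Pb_1\Xb_1)+\sum_{t=1}^T\Tr(\Pb_{t+1}\Wb)
+\sum_{t=1}^T\Tr\big((\Eb_t^\top\Hb_t\Eb_t-\Pb_t)\Xb_t\big).
\]
The same computation applies to the second sequence, and there the last sum
vanishes. Subtracting, and using the symmetry of $\Hb_t$ and $\Xb_t$, we obtain
\begin{equation}\label{eq:identity}
J_T(\{\Kb_t\})-J_T(\{\Kb_t^*\})
=\sum_{t=1}^T\Tr\big((\Eb_t-\Eb_t^*)^\top\Hb_t(\Eb_t+\Eb_t^*)\Xb_t\big).
\end{equation}
The $t$-th term has absolute value at most
$\norm{\Kb_t-\Kb_t^*}_F\norm{\Hb_t}\norm{\Eb_t+\Eb_t^*}_F\norm{\Xb_t}$. Here
$\norm{\Hb_t}\le C+\norm{[\Ab\;\Bb]}^2C\kappa^2/\gamma$ and
$\norm{\Xb_t}\le\beta\nu$, while $\norm{\Eb_t+\Eb_t^*}_F\le2\kappa$ by
\eqref{eq:basic}. The product of these three bounds is $M$.
\end{proof}

If the benchmark starts from a different second moment $\Xb_1^*$, then
\eqref{eq:identity} gains the single term $\Tr(\Pb_1(\Xb_1-\Xb_1^*))$, which is
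bounded independently of $T$.

The next lemma is the contraction estimate of \citet{chang2024}, which builds
on \citet{talebi2024}. We obtain it by integrating one formula along two kinds
of curves.

\begin{lemma}\label{L:newton}
In the setting of Theorem~\ref{T:main}, if
$d:=\dist(\Kb_t,\Kb_t^*)\le\vartheta$, then
$\dist(\Kb_{t+1},\Kb_t^*)\le\alpha d$.
\end{lemma}

\begin{proof}
For a curve $\xi$ in $\St$, let
$v(\tau)=(\Pc^\xi_\tau)^{-1}\grad h_t(\xi(\tau))$. Parallel transport is an
isometry, and the definition of the Hessian gives
\[
v'(\tau)=(\Pc^\xi_\tau)^{-1}\Hess h_t(\xi(\tau))[\xi'(\tau)].
\]

First let $\xi$ be a unit-speed minimizing geodesic in $\Uc_t$ from $\Kb_t^*$
to a point $\Kb$. Then $v(0)=0$ and $\xi'$ is parallel, so
$\langle v',\xi'(0)\rangle_g\ge\mu_g$ and $\norm{v'}_g\le L_g$. Integration
gives
\begin{equation}\label{eq:sandwich}
\mu_g\dist(\Kb,\Kb_t^*)\le\norm{\grad h_t(\Kb)}_g\le L_g\dist(\Kb,\Kb_t^*).
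\end{equation}
Put $p=\norm{\grad h_t(\Kb_t)}_g/\mu_g$. By the Newton equation and
\eqref{eq:sandwich}, $\norm{\Gb_t}_g\le p\le(L_g/\mu_g)d$.

Next let $\xi(\tau)=\Kb_t+\tau\Gb_t$ for $0\le\tau\le\eta_t$. The Newton
equation reads $v'(0)=-v(0)$, and \eqref{eq:LH} gives
$\norm{v'(\tau)-v'(0)}_g\le L_H\tau p^2$. Integrating, and then using
$d\le\alpha\mu_g^3/(L_HL_g^2)$, we get
\begin{equation}\label{eq:taylor}
\frac{\norm{\grad h_t(\xi(\tau))}_g}{\mu_g}
\le(1-\tau)p+\frac{L_H\tau^2p^2}{2\mu_g}
\le(1-\tau)p+\tau^2\frac{\alpha d}{2}.
\end{equation}
Finally, $(1-\eta_t)p\le\alpha d/2$. This is clear if $\eta_t=1$, and otherwise
\[
\eta_tp\ge s_{\Kb_t}(\Gb_t)\norm{\Gb_t}_g\ge c
\ge\Big(\frac{L_g}{\mu_g}-\frac\alpha2\Big)d\ge p-\frac{\alpha d}{2}.
\]
Thus \eqref{eq:taylor} is at most $\alpha d$ at $\tau=\eta_t$, and
\eqref{eq:sandwich} with $\Kb=\Kb_{t+1}$ finishes the proof.
\end{proof}

\begin{remark}\label{R:local}
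Under conditions 1 and 2 of Theorem~\ref{T:main}, the locality convention
holds automatically if each $\Uc_t$ contains the closed ball about $\Kb_t^*$
of some radius $R>R_0:=(L_g/\mu_g)\vartheta$. Such a ball is compact, so each
point at distance less than $R$ from the center is joined to it by a
minimizing geodesic inside the ball, and \eqref{eq:sandwich} holds there.
Suppose $d_t\le\vartheta$. The derivation of \eqref{eq:taylor} used locality
only for $\Kb_t$, and its right side is at most $R_0$. Hence the continuous
function $\tau\mapsto\dist(\Kb_t+\tau\Gb_t,\Kb_t^*)$ on $[0,\eta_t]$ takes no
value in $(R_0,R)$. It starts at $d_t\le R_0$, so
$\dist(\Kb_{t+1},\Kb_t^*)\le R_0$. The convention therefore holds in round
$t$, and the induction in Appendix~\ref{S:proof} continues.
\end{remark}

\end{document}
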